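# Exact High-Order Flow Samplers: Rigidity, Feasibility, and the Gaussian Isoperimetric Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order flow matching and Second-Order MeanFlow learn the marginal acceleration of an interpolation $z_t=\alpha_tx+\beta_t\epsilon$ and propose to integrate it at sampling time. We determine, among analytic schedules, when this generates every data distribution. Newton's equation driven by the marginal acceleration never does. The nested initial value problem, which uses both velocity and acceleration, does so for exactly one nontrivial family. In that family $\alpha_t=1-t$, the noise level $\beta_t$ is a rescaled Gaussian isoperimetric profile, and the initial momentum is Gaussian with a prescribed variance. No nontrivial example exists at any finite order above two.

The classification rests on a rigidity theorem for samplers that add noise and a linear memory of past scores to the probability flow. If such a sampler outputs the correct *mean* for all data, then its memory and its noise satisfy an Einstein relation. For Gaussian or finite-rank noise, it then reproduces every marginal of every data distribution with finite second moment. We also obtain an exact one-step second-order MeanFlow with simulation-free training.

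## 1 Introduction

Flow matching [LCB+23, ABV25] rests on one fact: the ODE driven by the marginal velocity $v=\mathbb E[\dot z_t\mid z_t]$ has the same marginals as the interpolation $z_t$. MeanFlow [GDB+25] learns time averages of $v$ and inherits this guarantee.

Cao, Chen, Song and Zhang [CCSZ25], following work such as [CGL+25], add the marginal acceleration $a=\mathbb E[\ddot z_t\mid z_t]$. They give two sampling equations. The first is the ODE $\ddot Z=a$ (their Definition 2.14). The second is the initial value problem (IVP) $\dot Z=v+\int a$ (their Definition B.7). They study consistency conditions, circuit complexity and running time, but not the law of the solutions.

There are reasons to doubt both equations. The field $a$ is not the acceleration of the probability flow [TM25], and the IVP adds a term to a velocity that is already correct. We therefore ask:

> *For which orders, schedules and initial conditions does a sampler driven by the higher marginal derivatives generate the data?*

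Our contributions are as follows.

- **Rigidity (Theorem 3.6).** Perturb the probability flow by a Gaussian or finite-rank noise $\eta$ and by past scores weighted with a kernel $G$. Then correctness of the output mean, for all data, is equivalent to correctness of all marginals. Both hold exactly when $\eta$ is centered Gaussian, independent of the starting point, and $G(t,u)=\frac12\partial_u\mathbb E(\eta_t-\eta_u)^2$.
- **Feasibility (Theorems 4.2 and 4.3).** The IVP of order $K\ge2$ is exact and nontrivial if and only if $K=2$,
$$\alpha_t=1-t,\qquad \beta_t=\mathcal I(ct)/\mathcal I(c)\qquad(0<c<1),$$
and the constant of integration is an independent centered Gaussian with standard deviation $c/\mathcal I(c)$. Here $\mathcal I$ is the Gaussian isoperimetric profile. The second-order ODE fails for every schedule.
- **One-step sampling (Theorems 5.1 and 5.2).** The exact sampler has a MeanFlow identity with simulation-free targets. Its total variation error depends on the acceleration network only through that network's $L^1$ error.

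The classifications of samplers that we know, such as [MCF15], assume Markov dynamics and a prescribed density at all times, and then read the answer from a Fokker–Planck equation. Here the dynamics have memory, the noise law is unknown, and the hypothesis concerns one moment at one time. The main task is to exclude errors that cancel by the end of sampling. We do this with an extra data coordinate whose output mean records the intermediate laws of the other coordinates.

**Roadmap.** Section 2 defines the samplers. Section 3 gives the rigidity theorem, and Section 4 the classification. Section 5 treats one-step sampling. Sections 6 and 7 discuss the results and conclude. Related work and the deferred proofs are in the appendix.

## 2 Preliminary

### 2.1 Notation

Data sit at $t=0$ and noise at $t=1$. Let $\Phi$ be the standard normal distribution function, and let $\mathcal I:=\Phi'\circ\Phi^{-1}$. Put $\triangle:=\{(t,u):0<t\le u\le1\}$.

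A function is *analytic* on a set if it extends real-analytically to a neighborhood of that set. A *kernel* is a function $G(t,u)$ that is analytic on $\triangle$, continuous in $t\in[0,u]$, and bounded in absolute value by an integrable function of $u$. We write $C_b^\infty$ for the bounded smooth functions with bounded derivatives.

### 2.2 Schedules and Marginal Fields

**Definition 2.1 (Schedule).** A schedule is a pair $\alpha,\beta$ of functions that are continuous on $[0,1]$, analytic on $(0,1]$ and positive on $(0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. For a sampler that uses $K$ derivatives we require
$$\int_0^1u^{k-1}\big(|\alpha^{(k)}_u|+|\beta^{(k)}_u|\big)\,du<\infty\qquad(1\le k\le K).$$

This allows singularities at the data end, such as $\beta_t=\sqrt t$.

**Definition 2.2 (Marginal fields).** Let $x\sim p_{\rm data}$ have finite second moment, and let $\epsilon\sim\mathcal N(0,I_d)$ be independent of $x$. Let $p_t$ be the law of $z_t=\alpha_tx+\beta_t\epsilon$. The denoiser is $\hat x(z,t):=\mathbb E[x\mid z_t=z]$, and the score is $s:=\nabla\log p_t=(\alpha_t\hat x-z)/\beta_t^2$. The $k$-th marginal field is
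$$a_k(z,t):=\mathbb E[z_t^{(k)}\mid z_t=z]=\alpha_t^{(k)}\hat x(z,t)-\beta_t\beta_t^{(k)}s(z,t).$$
We write $v=a_1$ and $a=a_2$.

### 2.3 Samplers

Capital letters denote sampler trajectories. The coefficients of a sampler do not depend on the data or on $d$. Its random inputs do not depend on the data, are square integrable, and are i.i.d. across the $d$ coordinates with a fixed law. Within one coordinate they may be dependent. We always take $Z_1\sim\mathcal N(0,I_d)$. Scalar moments refer to a single coordinate.

**Definition 2.3 (IVP of order $K$).** Given initial momenta $w_k(1)=W_k$ for $1\le k<K$, solve
$$\dot Z_t=v(Z_t,t)+w_1(t),\qquad \dot w_k(t)=a_{k+1}(Z_t,t)+w_{k+1}(t),\qquad w_K\equiv0.$$

The case $K=2$, $W_1=0$ is the IVP of [CCSZ25].

**Definition 2.4 (Second-order ODE).** Solve $\ddot Z_t=a(Z_t,t)$ with $\dot Z_1=W_1+b\,\mathbb E[x]$, where $b\in\mathbb R$.

This includes the natural choice $\dot Z_1=v(Z_1,1)=\dot\beta_1Z_1+\dot\alpha_1\mathbb E[x]$. We next place both samplers in a larger class.

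**Definition 2.5 (Noise).** A noise is a continuous process $\eta$ on $[0,1]$ with $\eta_1=0$ and $\mathbb E\sup_t\eta_t^2<\infty$. We require $\mathbb E\eta_t$ and $\mathbb E[Z_1\eta_t]$ to be analytic on $(0,1]$, and
$$V(t,u):=\mathbb E(\eta_t-\eta_u)^2$$
to be analytic on $\triangle$. The noise is *Gaussian* if $(Z_1,\eta)$ is jointly Gaussian. It has *finite rank* if $\eta_t=\sum_{j=1}^me_j(t)W_j$, with $e_j$ analytic on $(0,1]$ and $e_j(1)=0$.

Brownian and Ornstein–Uhlenbeck processes qualify, because $V$ need only be analytic on one side of the diagonal.

**Definition 2.6 (Linear and memory samplers).** A *linear sampler* is
$$Z_t=Z_1+\eta_t+b(t-1)\mathbb E[x]+\int_t^1\big(A(t,u)\hat x(Z_u,u)+B(t,u)s(Z_u,u)\big)du,\tag{1}$$
where $A,B$ are kernels and $b\in\mathbb R$. A *memory sampler* with kernel $G$ is the special case
$$Z_t=Z_1-\int_t^1v(Z_u,u)\,du+\eta_t+\int_t^1G(t,u)s(Z_u,u)\,du.\tag{2}$$

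Repeated integration turns the IVP of order $K$ into
$$Z_t=Z_1+\eta_t+\sum_{k=1}^K\int_1^t\frac{(t-u)^{k-1}}{(k-1)!}a_k(Z_u,u)\,du,\qquad \eta_t=\sum_{j=1}^{K-1}\frac{(t-1)^j}{j!}W_j.\tag{3}$$
So it is a linear sampler with $b=0$ and finite-rank noise. Integrating twice shows that the second-order ODE is also a linear sampler.

### 2.4 Notions of Correctness

A *test law* has density proportional to $(1+F)\gamma$, where $\gamma$ is a nondegenerate Gaussian, $F\in C_b^\infty$ and $|F|\le1/2$. For test laws, (1) has a unique continuous solution on all of $[0,1]$ (Fact B.2).

**Definition 2.7.** A sampler is:

- *exact* if, for every data law with finite second moment, its solution almost surely exists on $(0,1]$ and $Z_t\sim p_t$ for all $t\in(0,1]$;
- *unbiased* if $\mathbb EZ_0=\mathbb Ex$ for every test law in every dimension;
- *calibrated* if $Z_t$ has the mean and variance of $p_t$ for every $t\in(0,1]$ and every nondegenerate Gaussian data law on $\mathbb R$.

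An exact sampler is unbiased, by continuity at $t=0$.

## 3 Rigidity of Samplers with Memory

Section 3.1 passes from the output to intermediate times. Section 3.2 then identifies the memory and the noise. The lemmas are proved in Appendix C.

### 3.1 From the Output to the Marginals

**Lemma 3.1 (Output moments control the marginals).** Suppose that a linear sampler satisfies one of the following.

1. It is unbiased and $b=0$.
2. $\mathbb E[Z_0Z_0^\top]=\mathbb E[xx^\top]$ for every test law in every dimension.

Then it is calibrated. Moreover, there is a set $S\subset(0,1)$ of positive measure such that $Z_t\sim p_t$ for every $t\in S$ and every nondegenerate Gaussian data law in every dimension.

For centered Gaussian noise, a single dimension is enough.

**Lemma 3.2 (Fixed dimension).** Consider a linear sampler with $b=0$ and centered Gaussian noise. If $\mathbb EZ_0=\mathbb Ex$ for all test laws in one fixed dimension, then it is calibrated.

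### 3.2 The Einstein Relation

**Lemma 3.3 (Necessity).** A calibrated memory sampler satisfies $\mathbb E\eta_t=\mathbb E[Z_1\eta_t]=0$ and
$$G(t,u)=\tfrac12\,\partial_uV(t,u)\quad\text{on }\triangle.\tag{4}$$

Next we determine the law of the noise.

**Lemma 3.4 (Gaussianity).** If an unbiased memory sampler has finite-rank noise, then the noise is Gaussian.

The converse holds for all data.

**Lemma 3.5 (Sufficiency).** If $\eta$ is centered Gaussian, is independent of $Z_1$, and satisfies (4), then the memory sampler is exact.

**Theorem 3.6 (Rigidity).** Every unbiased memory sampler satisfies (4). If its noise is Gaussian or has finite rank, the following are equivalent for a memory sampler.

- (a) It is unbiased.
- (b) It is exact.
- (c) The noise is centered Gaussian and independent of $Z_1$, and (4) holds.

For centered Gaussian noise, it suffices to assume (a) in one fixed dimension.

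*Proof.* Lemmas 3.1 and 3.3 give the first claim. Together with Lemma 3.4 they give (a)⇒(c), since uncorrelated jointly Gaussian variables are independent. Lemma 3.5 gives (c)⇒(b), and (b)⇒(a) was noted above. For the last claim, use Lemma 3.2 in place of Lemma 3.1. ∎

The probability flow is the case $\eta=0$. The usual reverse SDEs have $V=2\int_t^ug$ and $G(t,u)=g(u)$.

## 4 Feasibility of High-Order Samplers

We now apply rigidity to the two sampling equations. The proofs are in Appendix D.

### 4.1 The Initial Value Problem

The following equation selects the schedule.

**Lemma 4.1 (Isoperimetric schedule).** Let $T>0$. The equation $\beta\ddot\beta=-T$ has exactly one solution that is positive on $(0,1]$ with $\beta_{0+}=0$ and $\beta_1=1$. It is $\beta_t=\mathcal I(ct)/\mathcal I(c)$, where $c\in(0,1)$ is the unique number with $c/\mathcal I(c)=\sqrt T$. Together with $\alpha_t=1-t$, it satisfies Definition 2.1 for $K=2$.

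**Theorem 4.2 (Classification).** Let $K\ge2$. The IVP of order $K$ is unbiased if and only if it is exact. This happens in precisely two cases.

1. *Trivial case.* $\alpha_t=1-t$, $\beta_t=t$, and all $W_j=0$. All higher fields vanish, and the sampler is first-order flow matching.
2. *Isoperimetric case.* $K=2$ and, for some $c\in(0,1)$,
$$\alpha_t=1-t,\qquad \beta_t=\frac{\mathcal I(ct)}{\mathcal I(c)},\qquad W_1\sim\mathcal N(0,TI_d),\qquad T=\frac{c^2}{\mathcal I(c)^2},$$
with $W_1$ independent of $Z_1$.

In every other case in which $(Z_1,W_1,\dots,W_{K-1})$ is centered Gaussian, the output mean is already wrong for a one-dimensional test law.

In particular, the IVP with $W_1=0$ is biased for every schedule other than the linear one. A concrete exact choice is $c=1/2$, which gives
$$\beta_t=\exp\!\big(-\tfrac12\Phi^{-1}(t/2)^2\big),\qquad T=\pi/2.$$

### 4.2 The Second-Order ODE

No comparable repair exists for Newton's equation.

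**Theorem 4.3 (Infeasibility).** For every schedule and every initial condition in Definition 2.4, there is a test law for which $\mathbb E[Z_0Z_0^\top]\ne\mathbb E[xx^\top]$.

## 5 Exact Second-Order MeanFlow

Fix an isoperimetric schedule and, for simplicity, compactly supported data. The sampler is the flow of
$$f(z,w,t):=\big(v(z,t)+w,\ a(z,t)\big)$$
on $\mathbb R^{2d}$. Put $\pi_t:=p_t\otimes\mathcal N(0,TI_d)$.

For $0<r<t\le1$, let $U=(\bar v,\bar a)(z,w,r,t)$ be the average of $f$ over $[r,t]$ along the trajectory that passes through $(z,w)$ at time $t$. Its two components are the average velocity and the average acceleration in phase space. The proofs for this section are in Appendix E.

**Theorem 5.1 (One-step sampling and training).** The map $(z,w)\mapsto(z,w)-(t-r)U$ sends $\pi_t$ to $\pi_r$, and
$$U=f-(t-r)\big(\partial_tU+\nabla_{(z,w)}U\,f\big).\tag{5}$$
Draw $w\sim\mathcal N(0,TI_d)$ independently of $(x,\epsilon)$. For any $C^1$ network in place of $U$, replacing $f$ by $(\dot z_t+w,\ddot z_t)$ gives a conditionally unbiased estimate of the right side of (5) at $(z_t,w)$.

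Training therefore needs one Jacobian-vector product and no simulated trajectory. Next we allow errors in the instantaneous fields.

**Theorem 5.2 (Error bound).** Let $0<\delta<1$. Replace $v,a$ by $v+e_v$ and $a+e_a$, where $e_v,e_a$ are $C^1$ on $\mathbb R^d\times[\delta,1]$ with bounded spatial derivatives. The resulting sample $\widehat Z_\delta$ satisfies
$$\mathrm{TV}(\widehat Z_\delta,p_\delta)\le\int_\delta^1\Big(\frac12\,\mathbb E_{p_t}\big|\nabla\!\cdot e_v+\langle e_v,s\rangle\big|+\frac{\mathbb E_{p_t}\|e_a\|_2}{\sqrt{2\pi T}}\Big)dt.$$

The first term is the usual one for the first-order ODE. The second has no dimension factor and involves no derivative of $e_a$.

## 6 Discussion

**Why order two?** When $\alpha$ is linear, $a=-\beta\ddot\beta\,\nabla\log p_t$. The added terms then form a Hamiltonian system at temperature $-\beta\ddot\beta$. It preserves a Gaussian momentum law when this temperature is constant. At order three and above, the same balance requires $\beta$ to be a sine and $\beta^2$ to be a polynomial, which is impossible.

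**Infinite order.** The polynomial constraint disappears if all orders are used. With $\alpha_t=1-t$, formally summing (3) gives the kernel $G(t,u)=\beta_u(\dot\beta_t-\dot\beta_u)$. Take $\beta_t=\sin(\omega t)/\sin\omega$ with $0<\omega<\pi$, and take $\eta_t=(\dot\beta_t-\dot\beta_1)P/\omega$ with $P$ an independent standard Gaussian. Then (4) holds, so the memory sampler with this kernel is exact.

**Scope.** The necessity results use analyticity away from $t=0$ and noise that is i.i.d. across coordinates. They do not quantify the bias. For non-Gaussian noise of infinite rank, we prove that (4) is necessary but leave open whether such a sampler can be unbiased. The Taylor update in [CCSZ25, Fact B.9] carries no momentum between steps, so it is a discretization of the first-order ODE and is not covered by our negative results.

## 7 Conclusion

Among the high-order samplers considered here, the marginal acceleration can be integrated exactly in only one nontrivial way: at order two, with Gaussian momentum and the isoperimetric schedule. Every other nontrivial IVP fails already in the mean, and Newton's equation always fails in the second moment. Whether the exact family improves trained models is an empirical question that we have not tested.

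---

# Appendix

**Roadmap.** Appendix A reviews related work. Appendix B collects tools. Appendices C, D and E prove the results of Sections 3, 4 and 5.

## A Related Work

**High-order flows.** Acceleration targets appear in [CGL+25], and their time averages in [CCSZ25]. Tsimpos and Marzouk [TM25] derive the momentum balance in which the marginal acceleration and the material derivative of $v$ differ by a stress term; see also [LOX26]. That identity concerns the probability flow itself. It does not decide whether different trajectories can end with the right law. VTV-FM [JLY+26] conditions acceleration on both position and velocity, so it uses a different field. Levy and Elad [LE26] tune a schedule to make the midpoint rule exact for a given Gaussian target, whereas our schedules serve all targets.

**Dynamics that preserve marginals.** Combining a transport field with dynamics that preserve each $p_t$ is a known principle [VJ08, SSK+21, ABV25, AV24]. Hamiltonian invariance underlies Hybrid Monte Carlo [DKPR87], and related generative and counterdiabatic constructions appear in [HXJ24, CSS26]. Relation (4) is a fluctuation–dissipation relation in the sense of Kubo [Kub66], and realizing memory through auxiliary variables goes back at least to Zwanzig [Zwa73]. Lemma 3.5 is an application of these ideas. The identity $\mathcal I\mathcal I''=-1$ is familiar from Gaussian isoperimetry [Bob97].

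**Converse results.** Ma, Chen and Fox [MCF15] characterize Markov diffusions with a given stationary law. Davidson, Issachar and Benaim [DIB26] use the Fokker–Planck equation to show that a miscalibrated white noise cannot follow the prescribed marginals. Knochenhauer [Kno26] studies memory in the forward noising process, while our memory is in the sampler. To our knowledge, the implication from an output moment to exactness and the classification in Section 4 are new.

## B Preliminary

**Fact B.1 (General data).** The fields $\hat x,s$ and their spatial derivatives are continuous on $\mathbb R^d\times(0,1]$. Moreover,
$$\partial_tp_t+\nabla\cdot(p_tv)=0,\qquad \mathbb E_{p_t}\|s\|\le\sqrt d/\beta_t,\qquad \mathbb E_{p_t}\|v\|\le|\dot\alpha_t|\,\mathbb E\|x\|+|\dot\beta_t|\sqrt d.$$

*Proof.* The unnormalized posterior weight $\exp\big((2\alpha\langle z,x\rangle-\alpha^2\|x\|^2)/2\beta^2\big)$ is at most $\exp(\|z\|^2/2\beta^2)$. Dominated convergence gives continuity of $\hat x$ and of $\nabla\hat x=\alpha\beta^{-2}\mathrm{Cov}(x\mid z_t=z)$. The continuity equation follows by differentiating $\mathbb E H(z_t)$ for $H\in C_c^\infty$. The bounds follow from Jensen's inequality. ∎

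For Gaussian data $\gamma=\mathcal N(\mu,\Lambda)$, put $C_t=\alpha_t^2\Lambda+\beta_t^2I_d$. Then
$$s=-C_t^{-1}(z-\alpha_t\mu),\qquad \hat x=\mu+\alpha_t\Lambda C_t^{-1}(z-\alpha_t\mu),$$
and the posterior covariance is $M_t=\beta_t^2\Lambda C_t^{-1}$. We write
$$Q_tF(z):=\mathbb E\,F\big(\hat x(z,t)+M_t^{1/2}N\big),$$
where $N$ is an independent standard Gaussian. For a scalar variance $\lambda$ we write $\rho_t^2=\lambda\alpha_t^2+\beta_t^2$.

**Fact B.2 (Test laws).** The fields of the test law $p^h\propto(1+hF)\gamma$ are
$$s^h=s+h\alpha_t\Lambda C_t^{-1}\frac{Q_t\nabla F}{1+hQ_tF},\qquad \hat x^h=\hat x+hM_t\frac{Q_t\nabla F}{1+hQ_tF}.$$
Its mean is $\hat x^h(\cdot,1)$. Equation (1) has a unique continuous solution on $[0,1]$, and $\mathbb E\sup_t\|Z_t\|^2<\infty$.

*Proof.* Bayes' rule gives $p_t^h\propto(1+hQ_tF)p_t$, and hence the first formula. Gaussian integration by parts in the posterior gives the second. Since $C_t^{-1}$ is bounded, both fields are Lipschitz uniformly in $t$. Picard iteration and Grönwall's inequality finish the proof. ∎

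**Fact B.3 (Analytic resolvents).** If $L$ is analytic on $\triangle$, then so is its Volterra resolvent $\sum_{n\ge1}L_n$, where $L_1=L$ and $L_{n+1}(t,u)=\int_t^uL(t,\theta)L_n(\theta,u)\,d\theta$.

*Proof.* Take a thin complex neighborhood, in the maximum norm, of $\triangle\cap\{t\ge\delta\}$. If it contains $(t,u)$, then it contains $(t,\theta)$ and $(\theta,u)$ for every $\theta$ on the segment from $t$ to $u$. So each $L_n$ is holomorphic there, and $|L_n|\le C^n/(n-1)!$. ∎

**Fact B.4 (A uniqueness property).** Fix an integer $\ell\ge1$ and let $\psi_\kappa(\sigma)=(1+\kappa\sigma^{2\ell})^{-1/2}$. If a constant $c_0$ and a polynomial $P$ satisfy $c_0+\int_0^1P\psi_\kappa=0$ for all $\kappa>0$, then $c_0=0$ and $P=0$.

*Proof.* Letting $\kappa\to\infty$ gives $c_0=0$. Expanding at $\kappa=0$ then gives $\int_0^1P(\sigma)\sigma^{2\ell j}d\sigma=0$ for all $j\ge0$. Polynomials in $\sigma^{2\ell}$ are dense in $C[0,1]$. ∎

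We also use two classical theorems.

**Theorem B.5 ([AGS08, Proposition 8.1.8]).** Let $\pi_t$ be a weakly continuous curve of probability measures on a compact time interval, solving $\partial_t\pi+\nabla\cdot(\pi f)=0$ for a Borel field $f$. Suppose that $\iint\|f\|\,d\pi_t\,dt<\infty$. Suppose also that, on every compact set, the supremum and the Lipschitz constant of $f(\cdot,t)$ are integrable in $t$. Then the flow of $f$ exists on the whole interval from almost every point of the initial measure, and it transports that measure to $\pi_t$.

**Theorem B.6 (Cramér [Cra36]).** If a sum of independent real random variables is Gaussian, then each summand is Gaussian, possibly degenerate.

## C Rigidity of Samplers with Memory

### C.1 Linear Response

We first compute how one output coordinate responds to a small change in the data.

**Lemma C.1.** Fix a linear sampler and $\lambda>0$. There are $\nu_*\in\mathbb R$ and $\nu\in L^1(0,1)$, with $\nu_*=0$ if $b=0$, such that the following holds.

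Let $\gamma=\gamma'\otimes\mathcal N(\mu,\lambda)$ be a nondegenerate Gaussian with last coordinate $y$; the factor $\gamma'$ may be absent. Let $F\in C_b^\infty$. Run the sampler with the same random inputs on $p^h\propto(1+hF)\gamma$ and on $\gamma$. Call the solutions $Z^h$ and $Z$, and their last coordinates $Y^h$ and $Y$. Then
$$Y_0^h=Y_0+h\Big(\nu_*\,\mathbb E_\gamma\partial_yF+\int_0^1\nu(u)\,Q_u\partial_yF(Z_u)\,du\Big)+O(h^2),$$
with a deterministic implied constant.

*Proof.* The perturbations in Fact B.2 are uniformly $O(h)$, so Grönwall's inequality gives $\sup_t\|Z_t^h-Z_t\|=O(h)$. The unperturbed fields are affine, and their last coordinates depend only on $y$. Also, $Q_u\partial_yF$ is Lipschitz uniformly in $u$. Hence $\Delta=(Y^h-Y)/h$ satisfies, uniformly in $t$,
$$\Delta_t=\lambda b(t-1)\,\mathbb E_\gamma\partial_yF+\int_t^1\frac{\lambda(\beta_u^2A+\alpha_uB)}{\rho_u^2}\,Q_u\partial_yF(Z_u)\,du+\int_t^1\frac{\lambda\alpha_uA-B}{\rho_u^2}\,\Delta_u\,du+O(h).$$
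Both integral kernels are dominated by an integrable function of $u$, and they depend only on the sampler and $\lambda$. Solve for $\Delta$ by the Neumann series, apply Fubini's theorem, and set $t=0$. ∎

### C.2 Proof of Lemma 3.1

**Part 1: an extra coordinate records the marginals.** We claim that there is $\tilde\nu\in L^1(0,1)$ such that
$$\int_0^1\tilde\nu(u)\,\mathbb E[Q_uH(Z'_u)]\,du=\mathbb E_{\gamma'}H\tag{6}$$
for every nondegenerate Gaussian $\gamma'$, in every dimension, and every $H\in C_b^\infty$. Here $Z'$ is the sampler run on $\gamma'$.

Apply Lemma C.1 with $\gamma=\gamma'\otimes\mathcal N(0,1)$ and $F(x',y)=H(x')g(y)$. Under $\gamma$ the sampler splits as $Z=(Z',Y)$ with independent parts, and
$$Q_u\partial_yF(Z_u)=Q_uH(Z'_u)\,Q_ug'(Y_u).$$

Under hypothesis 1, we have $\mathbb EY_0^h=\mathbb E_{p^h}y=h\,\mathbb E_\gamma\partial_yF+O(h^2)$. Compare the terms of order $h$. Then take $g=L\tanh(y/L)$ and let $L\to\infty$. Since $g'\to1$ boundedly, we obtain (6) with $\tilde\nu=\nu$.

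Under hypothesis 2, Gaussian integration by parts gives
$$\mathbb E(Y_0^h)^2=\mathbb E_{p^h}y^2=1+h\,\mathbb E_\gamma[y\,\partial_yF]+O(h^2).$$
Take $g=L\tanh(y^2/2L)$. Then $g'$ is odd, so the $\nu_*$ term vanishes. Also $|g'|\le|y|$ and $g'\to y$, so $Q_ug'(Y_u)\to\alpha_uY_u/\rho_u^2$. Comparing the terms of order $h$ and using dominated convergence gives (6) with
$$\tilde\nu(u)=2\nu(u)\,\alpha_u\,\mathbb E[Y_0Y_u]/\rho_u^2.$$

**Part 2: products exclude cancellation.** Enumerate all pairs $(\gamma_j,H_j)_{j\ge1}$ of the following form. The law $\gamma_j$ is a nondegenerate Gaussian with rational parameters, in any dimension. The function $H_j$ equals $\frac12(H-\mathbb E_{\gamma_j}H)$, where $H$ is $\cos\langle k,\cdot\rangle$ or $\sin\langle k,\cdot\rangle$ with $k$ rational. Let $Z^j$ be the sampler run on $\gamma_j$, and put
$$g_j(u):=\mathbb E[Q_uH_j(Z^j_u)]\in[-1,1].$$

On a product law, the sampler runs independently on the factors, and $Q_u$ factorizes. Apply (6) to $\gamma_{j_1}\otimes\cdots\otimes\gamma_{j_n}$ and $H_{j_1}\otimes\cdots\otimes H_{j_n}$. This gives
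$$\int\tilde\nu\,g_{j_1}\cdots g_{j_n}=0\qquad(n\ge1).$$
The choice $H=1$ gives $\int\tilde\nu=1$.

Set $\Gamma=\sum_j2^{-j}g_j^2\in[0,1]$. It follows that $\int\tilde\nu\,(1-\Gamma)^n=1$ for every $n$. Letting $n\to\infty$ gives $\int_S\tilde\nu=1$, where $S:=\{u\in(0,1):\Gamma(u)=0\}$. So $S$ has positive measure.

Fix $t\in S$ and a rational Gaussian $\gamma$. By the definition of $S$, the vector $\hat x(Z_t,t)+M_t^{1/2}N$ has the characteristic function of $\gamma$. So does $\hat x(z_t,t)+M_t^{1/2}N$. Divide by the characteristic function of $M_t^{1/2}N$, which has no zeros. Since $\hat x(\cdot,t)$ is an affine bijection, we get $Z_t\sim p_t$. The solution depends continuously on $(\mu,\Lambda)$, so this extends to all nondegenerate Gaussians.

**Part 3: continuation in time.** For data $\mathcal N(\mu,\lambda)$ on $\mathbb R$, equation (1) reads
$$Z_t=\zeta_t+\int_t^1L(t,u)Z_u\,du.$$
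Here $L=(\lambda\alpha_uA-B)/\rho_u^2$, and $\zeta_t$ is $Z_1+\eta_t$ plus $\mu$ times a deterministic analytic function. By Definition 2.5, $\mathbb E\zeta_t$ is analytic on $(0,1]$ and $\mathbb E[\zeta_t\zeta_u]$ is analytic on $\triangle$.

Express $Z$ through the resolvent of Fact B.3. Then $\mathbb EZ_t$ and $\mathbb EZ_t^2$ are sums of analytic functions and of integrals of analytic functions over $\{t\le u\le1\}$ or $\{t\le u\le u'\le1\}$. They are therefore analytic on $(0,1]$. They agree with the moments of $p_t$ on $S$, and hence everywhere. ∎

### C.3 Proof of Lemma 3.2

By taking products with a standard Gaussian, we may assume that the dimension is one. Lemma C.1 with $\gamma=\mathcal N(\mu,\lambda)$ gives
$$\int_0^1\nu(u)\,\mathbb E\,F'\big(\hat x(Z_u,u)+M_u^{1/2}N\big)\,du=\lambda\,\mathbb E_\gamma F'.$$
Since the noise is centered Gaussian, the argument of $F'$ has law $\mathcal N(\mu m_u,q_u)$. The functions $m,q$ are bounded and do not depend on $\mu$. They are analytic on $(0,1]$ by the argument of Part 3 above.

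Taking $F=\sin(k\,\cdot)$ and $F=\cos(k\,\cdot)$ yields
$$\int_0^1\nu(u)\,e^{ik\mu m_u-k^2q_u/2}\,du=\lambda\,e^{ik\mu-k^2\lambda/2}\qquad(k\ne0,\ \mu\in\mathbb R).$$
The pair $(k\mu,k^2/2)$ ranges over $\mathbb R\times(0,\infty)$. By uniqueness of the Fourier–Laplace transform, the image of the signed measure $\nu\,du$ under $(m,q)$ is a point mass of weight $\lambda$ at $(1,\lambda)$.

So $(m_u,q_u)=(1,\lambda)$ on a set of positive measure, and by analyticity on all of $(0,1]$. As in Part 2, this implies $Z_u\sim p_u$. ∎

### C.4 Proof of Lemma 3.3

In this proof and the next, we use the elapsed time $\tau=1-t$ and keep the names of all functions. We write $\xi$ for the standard Gaussian starting point. Put
$$G^*(\tau,\sigma):=-\tfrac12\partial_\sigma V(\tau,\sigma),\qquad D:=G^*-G,\qquad \chi(\tau):=\mathbb E[\xi\eta_\tau],$$
where $\sigma\le\tau$. We must show that $\mathbb E\eta$, $D$ and $\chi$ vanish.

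Take data $\mathcal N(0,\lambda)$ and set $X=Z/\rho$. Equation (2) becomes
$$\rho_\tau\,dX_\tau=d\eta_\tau-d\Big[\int_0^\tau G(\tau,\sigma)\frac{X_\sigma}{\rho_\sigma}\,d\sigma\Big],\qquad X_0=\xi.\tag{7}$$
Calibration says that $\mathbb EX_\tau=0$ and $\mathbb EX_\tau^2=1$. The first condition gives $\mathbb E\eta=0$.

**Part 1: the variance identity.** Fix $\tau$. For a kernel $H$ define
$$[\phi,\psi]_H:=\int_0^\tau H(\theta,\theta)\phi(\theta)\psi(\theta)\,d\theta+\iint_{0<\sigma<\theta<\tau}\partial_\theta H(\theta,\sigma)\,\phi(\theta)\psi(\sigma)\,d\sigma\,d\theta.$$
Equivalently,
$$[\phi,\psi]_H=\int_0^\tau\phi(\theta)\,\frac{d}{d\theta}\Big(\int_0^\theta H(\theta,\sigma)\psi(\sigma)\,d\sigma\Big)d\theta.$$

Let $R$ solve the adjoint equation on $[0,\tau]$:
$$R(\tau)=1,\qquad \rho_\sigma R'(\sigma)=G(\sigma,\sigma)\phi(\sigma)+\int_\sigma^\tau\partial_\theta G(\theta,\sigma)\phi(\theta)\,d\theta,\qquad \phi:=R/\rho.$$
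After one integration, this is a linear Volterra equation with an analytic kernel. By Fact B.3, $R$ is jointly analytic in $(\tau,\sigma)$. For small $\tau$ we have $\rho\ge\beta\ge1/2$, so $R=1+O(\tau)$ uniformly in $\lambda$.

By construction, $\int_0^\tau R'g=[\phi,g/\rho]_G$ for every continuous $g$. Take $g=X$ and integrate $d(RX)$ using (7). Then take $g=R$. These two choices give
$$X_\tau=R(0)\,\xi+\int_0^\tau\phi\,d\eta,\qquad 1-R(0)^2=2[\phi,\phi]_G.\tag{8}$$

The Riemann–Stieltjes sums for $\int\phi\,d\eta$ converge in $L^2$, by summation by parts. On a grid of mesh $\delta$, the increment of $\eta$ at $\theta$ has second moment $2G^*(\theta,\theta)\delta+O(\delta^2)$. The increments at $\sigma<\theta$ have product moment $\partial_\theta G^*(\theta,\sigma)\delta^2+O(\delta^3)$. Hence $\mathbb E(\int\phi\,d\eta)^2=2[\phi,\phi]_{G^*}$.

Combining this with (8) and $\mathbb EX_\tau^2=1$, we obtain
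$$[\phi,\phi]_D+R(0)\int_0^\tau\phi\,\chi'=0\qquad\text{for all }\tau\in(0,1),\ \lambda>0.\tag{9}$$

**Part 2: rescaling near the start.** Suppose that $D$ and $\chi$ are not both zero. They are analytic, and $\chi(0)=0$. Let $D_j$ be the homogeneous Taylor part of $D$ of degree $j$ at the origin, and let $\chi_j$ be the Taylor coefficients of $\chi$. Choose the least $n\ge1$ with $(D_{n-1},\chi_n)\ne(0,0)$.

Let $\ell$ be the order of vanishing of $\alpha$ at $\tau=0$. Fix $\kappa>0$ and $\bar\tau\in(0,1]$, and take
$$\lambda=\kappa/\alpha_h^2,\qquad \tau=h\bar\tau.$$
As $h\to0$, we have $R\to1$ and $\phi(h\sigma)\to\psi_\kappa(\sigma)$ uniformly on $[0,\bar\tau]$. No derivative of $\phi$ occurs in (9). Dividing (9) by $h^n$ and passing to the limit therefore gives
$$\int_0^{\bar\tau}\psi_\kappa J'=0,\qquad J(\theta):=\int_0^\theta D_{n-1}(\theta,\sigma)\psi_\kappa(\sigma)\,d\sigma+\chi_n\theta^n.$$

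This holds for every $\bar\tau$, and $\psi_\kappa>0$. So $J'=0$ and $J(1)=J(0)=0$. Since $\kappa$ is arbitrary, Fact B.4 gives $\chi_n=0$ and $D_{n-1}(1,\cdot)=0$. By homogeneity $D_{n-1}=0$, a contradiction. ∎

### C.5 Proof of Lemma 3.4

After a linear change of the $W_j$, we may assume that the $e_j$ are linearly independent and that $e_j'(\sigma)=\sigma^{n_j}(1+O(\sigma))$ with distinct $n_j\ge0$. Put $\Xi=(\xi,W_1,\dots,W_m)$. By (8),
$$X_\tau=\langle\mathbf c(\tau,\lambda),\Xi\rangle,\qquad \mathbf c(\tau,\lambda)=\Big(R(0),\int_0^\tau\phi e_1',\dots,\int_0^\tau\phi e_m'\Big).$$
This identity holds pathwise, and $\mathbf c$ is analytic in $\tau$.

**Part 1: the coefficient vectors span.** Take $\tau=h$ and $\lambda=\kappa/\alpha_h^2$, and divide the entry belonging to $W_j$ by $h^{n_j+1}$. As $h\to0$, the vector tends to
$$\Big(1,\int_0^1\psi_\kappa\sigma^{n_1}d\sigma,\dots,\int_0^1\psi_\kappa\sigma^{n_m}d\sigma\Big).$$
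By Fact B.4, these limits span $\mathbb R^{m+1}$ as $\kappa$ varies. So there are $\lambda_0,\dots,\lambda_m$ for which the analytic function $\tau\mapsto\det[\mathbf c(\tau,\lambda_i)]_i$ is not identically zero.

This function has only countably many zeros. We can therefore fix $\tau$, with $1-\tau$ in the set $S$ of Lemma 3.1, at which the vectors $\mathbf c_i=\mathbf c(\tau,\lambda_i)$ form a basis.

**Part 2: rotated data.** We use a rotation, as in the classical characterizations of the Gaussian law by linear forms. In dimension $d=m+1$, choose an orthonormal basis $o_0,\dots,o_m$ whose first entries $o_{i1}$ are all nonzero. Take data $\mathcal N(0,\sum_i\lambda_io_io_i^\top)$.

The projection $\langle o_i,Z\rangle$ solves the scalar equation with variance $\lambda_i$ and inputs $\sum_ko_{ik}\Xi^{(k)}$, where $\Xi^{(k)}$ are the i.i.d. inputs of the coordinates. Thus, for any real numbers $\theta_i$,
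$$\sum_i\theta_i\frac{\langle o_i,Z_\tau\rangle}{\rho_\tau(\lambda_i)}=\sum_{k=1}^d\Big\langle\sum_i\theta_io_{ik}\mathbf c_i,\ \Xi^{(k)}\Big\rangle.$$
The left side is Gaussian by Lemma 3.1. By Theorem B.6, the term with $k=1$ is Gaussian. Its coefficient vector ranges over all of $\mathbb R^{m+1}$, so $\Xi^{(1)}$ is jointly Gaussian. ∎

### C.6 Proof of Lemma 3.5

We return to the time variable $t$ and work on $[\delta,1]$ for an arbitrary $\delta>0$.

**Part 1: finitely many modes.** Suppose that $\eta_t=\sum_je_j(t)P_j$, where the $e_j$ are Lipschitz and vanish at $1$, and the $P_j$ are independent standard Gaussian vectors. Starting from $P_j(1)=P_j$, solve
$$\dot Z=v(Z,t)+\sum_j\dot e_j(t)P_j(t),\qquad \dot P_j=\dot e_j(t)\,s(Z,t).\tag{10}$$
Eliminating $P_j(t)$ gives (2) with
$$G(t,u)=\sum_j\big(e_j(u)-e_j(t)\big)\dot e_j(u)=\tfrac12\partial_uV(t,u).$$

Let $\pi_t$ be the product of $p_t$ with the standard Gaussian laws of the $P_j$. For each $j$,
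$$\nabla_z\cdot(\pi_tP_j)+\nabla_{P_j}\cdot(\pi_ts)=\pi_t\langle s,P_j\rangle-\pi_t\langle P_j,s\rangle=0.$$
Together with Fact B.1, this shows that $\pi_t$ solves the continuity equation of (10). The same fact verifies the hypotheses of Theorem B.5. So the solution exists almost surely and has law $\pi_t$.

**Part 2: approximation.** For general $\eta$, let $\eta^n$ be its piecewise linear interpolation on a uniform grid with $n$ cells. Define $V^n$, $G^n=\frac12\partial_uV^n$ and $Z^n$ accordingly. By Part 1, $Z_t^n\sim p_t$.

The symmetric function $V$ is $L$-Lipschitz in each variable on $[\delta,1]^2$, for some $L$. By polarization,
$$\big|\mathbb E[(\eta_{t'}-\eta_t)(\eta_{u'}-\eta_u)]\big|\le L|u'-u|.$$
Now $G^n(t,u)=\mathbb E[(\eta_u^n-\eta_t^n)\dot\eta_u^n]$, and $\eta_u^n-\eta_t^n$ is a convex combination of increments of $\eta$. Hence $|G^n|\le L$. Moreover,
$$\int_t^u(G^n-G)(t,\theta)\,d\theta=\tfrac12(V^n-V)(t,u)\to0$$
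uniformly. Approximation by step functions then shows that $\int_t^1(G^n-G)(t,u)g(u)\,du\to0$ uniformly in $t$, for every continuous $g$.

Let $Z$ be the maximal solution of (2). Take $g(u)=s(Z_u,u)$ and use the local Lipschitz bounds of Fact B.1. Grönwall's inequality gives $Z^n\to Z$ pathwise, uniformly on every compact interval of existence.

It remains to exclude blow-up. Since $Z_t^n\sim p_t$ and $|G^n|\le L$, equation (2) and Fact B.1 bound $\mathbb E\sup_t\|Z^n_t\|$ uniformly in $n$. By Fatou's lemma, $\liminf_n\sup_t\|Z_t^n\|<\infty$ almost surely. This quantity bounds $Z$ on its whole interval of existence. So $Z$ exists on $[\delta,1]$, and $Z_t\sim p_t$. ∎

## D Feasibility of High-Order Samplers

### D.1 Proof of Lemma 4.1

We have $\mathcal I'=-\Phi^{-1}$ and $\mathcal I\mathcal I''=-1$. So $\mathcal I$ is strictly concave, vanishes at $0$ and $1$, and has infinite slope at $0$. It follows that $c\mapsto c/\mathcal I(c)$ increases from $0$ to $\infty$, and that the stated $\beta$ is a solution. Concavity gives $\dot\beta\in L^1$ and $\beta_u\ge u$. Hence $u|\ddot\beta_u|\le T$, as Definition 2.1 requires.

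Conversely, let $\beta$ be any solution and put $y=\dot\beta/\sqrt T$. Then $\dot y=-\sqrt T/\beta$, so $y^2/2+\log\beta$ is constant. Thus $\beta=C\Phi'(y)$ for some $C>0$, and
$$\frac d{dt}\Phi(-y)=\frac{\sqrt T}{C}=:c.$$
As $t\to0$ we have $\Phi'(y)\to0$. Since $y$ is decreasing in $t$, this forces $y\to+\infty$. Hence $\Phi(-y)=ct$, so $c<1$ and $\beta=C\,\mathcal I(ct)$. Finally, $\beta_1=1$ gives $C=1/\mathcal I(c)$. ∎

### D.2 Proof of Theorem 4.2

Suppose that the IVP is unbiased. By Lemma 3.1 it is calibrated. For centered Gaussian inputs, Lemma 3.2 gives calibration from one-dimensional test laws alone, and the argument below then also proves the last claim of the theorem.

**Part 1: $\alpha$ is linear.** For data $\mathcal N(\mu,1)$, calibration gives $\mathbb EZ_t=\alpha_t\mu$. The fields are affine, so $\mathbb Ea_k(Z_t,t)=\alpha_t^{(k)}\mu$. Take expectations in (3) and compare the coefficients of $\mu$:
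$$\alpha_t=\sum_{k=1}^K\int_1^t\frac{(t-u)^{k-1}}{(k-1)!}\,\alpha_u^{(k)}\,du.$$
Write $\alpha_t=\sum_{n\ge1}c_n(t-1)^n$ near $t=1$. The $k$-th integral is the Taylor remainder $\sum_{n\ge k}c_n(t-1)^n$. So $c_n=\min(n,K)\,c_n$, which forces $c_n=0$ for $n\ge2$. Therefore $\alpha_t=1-t$.

**Part 2: the Einstein relation.** Now $a_k=-\beta\beta^{(k)}s$ for $k\ge2$. So (3) is a memory sampler with
$$G(t,u)=\sum_{k=2}^K\frac{(t-u)^{k-1}}{(k-1)!}\,\beta_u\beta_u^{(k)}.$$
By Theorem 3.6, the random polynomial $\eta$ is centered Gaussian and independent of $Z_1$, and $G(t,u)=\mathbb E[(\eta_u-\eta_t)\dot\eta_u]$. Expanding $\eta_t$ around $u$ gives
$$\beta\beta^{(k)}=-\mathbb E\big[\dot\eta\,\eta^{(k-1)}\big]\qquad(2\le k\le K).\tag{11}$$
In particular, $q:=-\beta\ddot\beta=\mathbb E\dot\eta^2$ is a nonnegative polynomial. If $q=0$, then $\beta_t=t$ and $\eta=0$, which is the trivial case. Assume from now on that $q\ne0$.

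**Part 3: $K=2$.** Here $q=\mathbb EW_1^2$ is a positive constant $T$. Lemma 4.1 gives the isoperimetric case.

**Part 4: $K\ge3$.** Equation (11) with $k=3$ gives $\dot q=-2\beta\beta^{(3)}$. Differentiating the definition of $q$ gives $\dot q=-\dot\beta\ddot\beta-\beta\beta^{(3)}$. Hence $\beta\beta^{(3)}=\dot\beta\ddot\beta$, so $\ddot\beta/\beta$ is constant.

Since $q\ge0$ is nonzero, this constant is $-\omega^2$ with $\omega>0$. Using $\beta_0=0$, we find that $q=\omega^2\beta^2$ is a positive multiple of $\sin^2(\omega t)$. This is not a polynomial, a contradiction.

**Part 5: converse.** In both listed cases the IVP is a memory sampler with $G=T(u-t)$ and $V=T(u-t)^2$, where $T=0$ in the trivial case. Lemma 3.5 shows that it is exact. ∎

### D.3 Proof of Theorem 4.3

Suppose that the second moments are correct for every test law. By Lemma 3.1 the sampler is calibrated. For data $\mathcal N(0,1)$, the equation is
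$$\ddot Z=q_tZ,\qquad q=\frac{\alpha\ddot\alpha+\beta\ddot\beta}{\alpha^2+\beta^2}.$$
Differentiating $\mathbb EZ^2=\alpha^2+\beta^2$ twice gives
$$\mathbb E[Z\dot Z]=\alpha\dot\alpha+\beta\dot\beta,\qquad \mathbb E\dot Z^2=\dot\alpha^2+\dot\beta^2.$$

Along $\ddot Z=qZ$, the quantity $\mathbb EZ^2\,\mathbb E\dot Z^2-(\mathbb E[Z\dot Z])^2$ has zero derivative. Here it equals $(\alpha\dot\beta-\dot\alpha\beta)^2$. So $\alpha\dot\beta-\dot\alpha\beta$ is constant, and $\alpha\ddot\beta=\ddot\alpha\beta$.

It follows that $\ddot z_t=(\ddot\beta_t/\beta_t)z_t$. Thus $a(z,t)=(\ddot\beta_t/\beta_t)z$ for every data law. The sampler then has the same output on $\mathcal N(0,1)$ and on $\mathcal N(0,2)$, a contradiction. ∎

## E Exact Second-Order MeanFlow

### E.1 Proof of Theorem 5.1

For the isoperimetric schedule, $a=Ts$. So the flow of $f$ is (10) with one mode, $e_1(t)=\sqrt T(t-1)$ and $w=\sqrt TP_1$. For compactly supported data, $f$ is smooth and globally Lipschitz in $(z,w)$ on $[r,1]$. Its flow map from time $t$ to time $r$ is $(z,w)-(t-r)U$, and it sends $\pi_t$ to $\pi_r$ by Appendix C.6.

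As in [GDB+25], differentiating $(t-r)U=\int_r^tf$ along a trajectory gives (5).

The right side of (5) is affine in $f$, with coefficients determined by $(z_t,w)$. Since $w$ is independent of $(x,\epsilon)$,
$$\mathbb E\big[(\dot z_t+w,\ddot z_t)\mid z_t,w\big]=f(z_t,w,t).$$
This proves the last claim. ∎

### E.2 Proof of Theorem 5.2

We use the method of characteristics, as [HHL24] do for the probability flow. Let $\hat f=f+(e_v,e_a)$, and let $\Psi_t$ be its flow from time $1$. Since $\pi_t$ solves the continuity equation for $f$,
$$\mathcal R_t:=\partial_t\pi_t+\nabla\cdot(\pi_t\hat f)=\pi_t\Big(\nabla\!\cdot e_v+\langle e_v,s\rangle-\frac{\langle e_a,w\rangle}{T}\Big).$$

Liouville's formula gives
$$\frac d{dt}\big[\pi_t(\Psi_t)\det\nabla\Psi_t\big]=\mathcal R_t(\Psi_t)\det\nabla\Psi_t.$$
Integrating in time and changing variables yields
$$\|\pi_\delta-(\Psi_\delta)_\#\pi_1\|_{L^1}\le\int_\delta^1\|\mathcal R_t\|_{L^1}\,dt.$$

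For fixed $z$, we have $\mathbb E_w|\langle e_a,w\rangle|=\sqrt{2T/\pi}\,\|e_a\|_2$. Total variation is half the $L^1$ distance and does not increase under projection to $z$. The bound follows. ∎
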